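\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Termination Proof for Learning Lyapunov Functions from Counterexamples and Demonstrations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained termination proof for the procedure of Ravanbakhsh and Sankaranarayanan that learns control Lyapunov functions by testing centers of maximum volume ellipsoids. Suppose that the box of candidates in $\reals^r$ has less volume than a ball of radius $\Delta$, and that the search stops when the surviving set has less volume than a ball of radius $\delta<\Delta$. We show that at most $\lceil 5.18\,r\log(r\Delta/\delta)\rceil$ candidates are tested. For fixed $\Delta/\delta$, this improves their $O(r^2)$ to $O(r\log r)$. The geometric estimate, which they obtain by citation, is proved here from a rank-one stretch, a scalar inequality and the concavity of the logarithm. We also show that their explicit formula can fail for $r=2$. Using Ball's volume ratio theorem, we recover that formula, rounded up, for $r\ge 8$ and $\Delta\ge2\delta$, and within a factor of seven for all $r\ge2$ and $\Delta>\delta$.
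\end{abstract}

\section{Introduction}

We revisit the convergence of the learning scheme of Ravanbakhsh and Sankaranarayanan~\cite{rs17}. The scheme searches a box $C\subset\reals^r$ for the coefficients of a control Lyapunov function (CLF). A \textsc{Learner} keeps a polytope $C_j$ of surviving coefficients and proposes the center $c_j$ of its maximum volume inscribed ellipsoid (MVE) $E_j$. A \textsc{Verifier} accepts $c_j$ or returns a counterexample. In the latter case, a \textsc{Demonstrator} supplies a control input, which turns the counterexample into linear constraints that exclude $c_j$.

Let $\gamma$ be the volume of the unit ball, and let $\Vol(C)<\gamma\Delta^r$. The search is abandoned once $\Vol(C_j)<\gamma\delta^r$. The termination theorem of~\cite{rs17} bounds the number of iterations by
\begin{equation}\label{eq:T}
T=\frac{r\log(\Delta/\delta)}{-\log(1-1/r)},
\end{equation}
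which is $O(r^2)$ for fixed $\Delta/\delta$. Its proof iterates the inequality
\begin{equation}\label{eq:quoted}
\Vol(C_{j+1})\le(1-1/r)\Vol(C_j),
\end{equation}
attributed there to Tarasov et al.~\cite{tke}. Thus, all of the geometry lies in a citation. Moreover, the cited method controls the volume of $E_j$, and~\eqref{eq:quoted} is false in general.

In this article, we prove termination from first principles. The idea is to stretch $E_{j+1}$ by the factor $2/\sqrt e$ along the line joining its center to $c_j$. The stretched ellipsoid may leave the polytope. Nevertheless, first-order optimality of $E_j$ shows that its volume is at most $\Vol(E_j)$.

\subsection{Illustrative Example: Two Basis Functions}\label{sec:example}

The following run shows why~\eqref{eq:T} needs some correction. Take the plant $\dot x=u$ with states and inputs in $[-1,1]^2$, the demonstrator $u=-x$, and the candidates
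\[
V_c(x)=c^tg(x),\qquad g(x)=(x_1^2-x_2^2,\ 2x_1x_2),
\]
with $c\in C=(1,2)^2$. Under the demonstrated input, $\dot V_c=-2V_c$. Hence, both constraints learned at a state $x$ read $c^tg(x)>0$. Since $g$ is complex squaring, $g(x)$ takes every direction. The verifier can therefore impose any cut $d^tc>0$ with $d\neq0$ and $d^tc_j\le0$.

The first candidate is $(\frac32,\frac32)$. The cut $d=(1,-1)$ leaves the triangle with vertices $(1,1)$, $(2,1)$, $(2,2)$. The next candidate is its centroid $(\frac53,\frac43)$. The cut $d=(-4,5)$ removes the triangle with vertices $(\frac54,1)$, $(2,1)$, $(2,\frac85)$, so
\[
\Vol(C_2)=\tfrac12-\tfrac9{40}=0.275 .
\]
This contradicts~\eqref{eq:quoted}. Now let $\gamma\Delta^2=1.08$ and $\delta=\Delta/2$. Then $T=2$, but $\Vol(C_2)>0.27=\gamma\delta^2$, and a third iteration takes place.

\paragraph{Contributions} We prove that $\Vol(E_{j+1})\le\frac{\sqrt e}{2}\Vol(E_j)$ by a direct calculation. This constant is known~\cite{zzl,zhou}; our contribution is the proof. It gives termination in $\lceil 5.18\,r\log(r\Delta/\delta)\rceil$ iterations, for every $r$ and all $\Delta>\delta$, under the hypotheses and stopping rule of~\cite{rs17}. The whole argument is in Section~\ref{sec:proof} and uses only calculus, elementary convexity and linear algebra. Section~\ref{sec:compare}, which is not needed for this bound, compares it with~\eqref{eq:T}.

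\section{Background}

We recall the setting of~\cite{rs17}. A plant $\dot x=f(x,u)$ with inputs $u\in U$ is to be stabilized to the origin inside a set $S$. The candidates are $V_c(x)=c^tg(x)$, where $g=(g_1,\dots,g_r)$ is fixed, $g(0)=0$, and $c$ lies in a bounded open box $C$. A candidate is a CLF if every $x\in S\setminus\{0\}$ admits some $u\in U$ with
\begin{equation}\label{eq:clf}
V_c(x)>0\quad\text{and}\quad\nabla V_c(x)\cdot f(x,u)<0 .
\end{equation}

Fix $0<\delta<\Delta$ with $\Vol(C)<\gamma\Delta^r$. (For $\delta\geq\Delta$, the loop below stops at once.) Starting from $C_0=C$, the following steps are repeated for $j=0,1,\dots$
\begin{enumerate}
\item \emph{Volume test:} stop if $\Vol(C_j)<\gamma\delta^r$.
\item Submit the center $c_j$ of the MVE $E_j$ of the closure $\overline{C_j}$. Stop if $V_{c_j}$ is a CLF.
\item Otherwise, obtain a state $x$ at which $c_j$ violates~\eqref{eq:clf} for every input, and the demonstrated input $u$ at $x$. Let $C_{j+1}$ consist of those $c\in C_j$ that satisfy~\eqref{eq:clf} at $(x,u)$.
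\end{enumerate}
The number of iterations $N$ is the number of submitted candidates. We also consider the \emph{ellipsoid test}~\cite{thesis}, which stops in step 1 if $C_j$ is empty or $\Vol(E_j)<\gamma\delta^r$. Either test certifies that no ball of radius $\delta$ survives.

For fixed $(x,u)$, the conditions~\eqref{eq:clf} are strict linear inequalities in $c$. Consequently, each $C_j$ is empty or is the interior of a polytope, and
\begin{equation}\label{eq:nested}
C_{j+1}\subseteq C_j\setminus\{c_j\}.
\end{equation}
The termination proof uses nothing else about the plant, the verifier or the demonstrator.

Let $B$ be the closed Euclidean unit ball. An ellipsoid is a set $a+AB$ with $A$ invertible. Its volume is $\gamma|\det A|$, and
\begin{equation}\label{eq:support}
\max\{w^tz \mid z\in a+AB\}=a^tw+\|A^tw\| .
\end{equation}
Invertible affine maps preserve ratios of volumes, so we may choose coordinates in which the MVE of a given polytope is $B$. All logarithms are natural.

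\section{Termination of the Learning Framework}\label{sec:proof}

\subsection{Learner: Optimality of the Ellipsoid}

Let $P=\{z\mid w_i^tz\le b_i,\ 1\le i\le m\}$, with $\|w_i\|=1$, be a polytope whose MVE is $B$. Then every $b_i\ge1$. We call $w_i$ a \emph{contact} if $b_i=1$. The following facts go back to John~\cite{john}; we include their proofs.

\begin{lemma}\label{lem:opt}
(a) If a symmetric matrix $Q$ and a vector $h$ satisfy $w^tQw+h^tw\le0$ for every contact $w$, then $\tr Q\le0$.

(b) $P\subseteq rB$.
\end{lemma}

\begin{proof}
(a) Suppose that $\tr Q>0$. Subtracting a small positive multiple of $I$ from $Q$ keeps the trace positive and makes the assumed inequalities strict. By~\eqref{eq:support}, the maximum of $w_i^tz$ over the ellipsoid $\epsilon h+(I+\epsilon Q)B$ is
\[
1+\epsilon\,(w_i^tQw_i+h^tw_i)+O(\epsilon^2).
\]
For small $\epsilon>0$, this is below $b_i$ for every $i$, whether $b_i=1$ or $b_i>1$. The ellipsoid then lies in $P$ and has volume $\gamma(1+\epsilon\tr Q+O(\epsilon^2))>\gamma$, a contradiction.

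(b) For $z\in P$ and a contact $w$, we have
\[
(w^tz-1)(w^tz+\|z\|)\le0 .
\]
This is the hypothesis of (a) with $Q=zz^t-\|z\|I$ and $h=(\|z\|-1)z$. Hence $\|z\|^2\le r\|z\|$.
\end{proof}

\subsection{Verifier: The Effect of One Counterexample}

We need one scalar inequality.

\begin{lemma}\label{lem:scalar}
If $|q|\le\min(|p|,1-p)$, then
\[
(1-p)^2+\left(\tfrac4e-1\right)q^2\le e^{-2p}.
\]
\end{lemma}

\begin{proof}
If $p\le\frac12$, the left side is at most $1-2p+\frac4ep^2$. Taylor's formula gives
\[
e^{-2p}=1-2p+4p^2\int_0^1(1-s)e^{-2ps}\,ds,
\]
and the integral is at least $\int_0^1(1-s)e^{-s}\,ds=\frac1e$.

If $p>\frac12$, put $y=2-2p\in[0,1]$. The left side is at most $y^2/e\le y/e\le e^{y-2}=e^{-2p}$.
\end{proof}

\begin{theorem}\label{thm:cut}
Let $E$ be the MVE of a full-dimensional polytope $P$. If the interior of an ellipsoid $E'\subseteq P$ does not contain the center of $E$, then
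\[
\Vol(E')\le\frac{\sqrt e}{2}\,\Vol(E).
\]
\end{theorem}

\begin{proof}
Take $E=B$ and $E'=a+AB$. Since $0$ is not interior to $E'$, we have $a=\lambda Av$ with $\|v\|=1$ and $\lambda\ge1$. Define the positive definite matrix
\[
M=A\left(I+\left(\tfrac4e-1\right)vv^t\right)A^t .
\]
As $\det M=\frac4e(\det A)^2$, it suffices to show that $\det M\le1$.

Let $w$ be a contact, and put $p=a^tw$ and $q=v^tA^tw=p/\lambda$. Then $|q|\le|p|$. Also $|q|\le\|A^tw\|\le1-p$, by~\eqref{eq:support} and $E'\subseteq P$. Lemma~\ref{lem:scalar} yields
\[
w^tMw=\|A^tw\|^2+\left(\tfrac4e-1\right)q^2\le e^{-2a^tw}.
\]
In an orthonormal eigenbasis of $M$, the squared coordinates of $w$ sum to one. Concavity of the logarithm therefore gives
\[
w^t(\log M)w\le\log(w^tMw)\le-2a^tw .
\]
By Lemma~\ref{lem:opt}(a) with $Q=\log M$ and $h=2a$, we obtain $\log\det M=\tr\log M\le0$.
\end{proof}

\subsection{Counting the Iterations}

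Let $\kappa=\log(2/\sqrt e)=0.19314\ldots$, so that $1/\kappa<5.18$.

\begin{theorem}\label{thm:main}
Let $r\ge1$, $0<\delta<\Delta$ and $\Vol(C)<\gamma\Delta^r$. With MVE centers as candidates and the volume test, the learning loop terminates after
\[
N\le\left\lceil\frac r\kappa\log\frac{r\Delta}{\delta}\right\rceil
\]
iterations. With the ellipsoid test, $N\le\lceil\frac r\kappa\log\frac\Delta\delta\rceil$.
\end{theorem}

\begin{proof}
Suppose that $c_j$ is submitted. For $i<j$, the interior of $E_{i+1}$ lies in $C_{i+1}$. By~\eqref{eq:nested}, Theorem~\ref{thm:cut} applies to $E_{i+1}\subseteq\overline{C_i}$. Thus,
\[
\Vol(E_j)\le e^{-\kappa j}\Vol(E_0)<e^{-\kappa j}\gamma\Delta^r .
\]
The volume test has not stopped the loop, so Lemma~\ref{lem:opt}(b) gives
\[
\gamma\delta^r\le\Vol(C_j)\le r^r\Vol(E_j)<e^{-\kappa j}\gamma(r\Delta)^r .
\]
Hence $j<\frac r\kappa\log(r\Delta/\delta)$. Since the indices start at zero, the first bound follows. Under the ellipsoid test, we have $\gamma\delta^r\le\Vol(E_j)$ directly, and the factor $r^r$ is absent.
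\end{proof}

\section{Comparison with the Original Bound}\label{sec:compare}

Theorem~\ref{thm:main} contains the $O(r^2)$ assertion of~\cite{rs17}. We now examine the explicit formula~\eqref{eq:T}. For $r\ge2$, write
\[
L=\log(\Delta/\delta),\quad \ell_r=-\log(1-1/r),\quad T=rL/\ell_r .
\]
The series $\ell_r=\sum_{k\ge1}1/(kr^k)$ shows that both $\ell_r$ and $r\ell_r$ decrease with $r$. Rounding $T$ up is necessary in every dimension: if $\Vol(C)=\gamma\delta^r$ and $\Delta$ is close to $\delta$, then $T<1\le N$.

With the ellipsoid test, Theorem~\ref{thm:main} gives $N\le\lceil T\rceil$ for all $r\ge6$ and $\Delta>\delta$, because $\ell_6<0.183<\kappa$. With the volume test, it gives $N\le\lceil T\rceil$ whenever $(\kappa-\ell_r)L\ge\ell_r\log r$. Table~\ref{tab} evaluates the bounds for quadratic templates in $4$, $6$ and $8$ variables, which are state dimensions treated in~\cite{rs17}.

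\begin{table}[t]
\caption{Iteration bounds for $\Delta/\delta=1000$. The last two columns are from Theorem~\ref{thm:main}.}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$r$ & $\lceil T\rceil$ & Volume test & Ellipsoid test\\
\hline
10 & 656 & 477 & 358\\
21 & 2974 & 1083 & 752\\
36 & 8828 & 1956 & 1288\\
\hline
\end{tabular}
\end{table}

For a uniform comparison, we replace Lemma~\ref{lem:opt}(b) by Ball's volume ratio theorem~\cite{ball91}: a convex body in $\reals^r$ with MVE $B$ has volume at most
\[
r^{r/2}(r+1)^{(r+1)/2}/r!\,.
\]
This is less than $e^r$, since $r!\ge\sqrt{2\pi r}\,(r/e)^r$ and $(1+1/r)^{(r+1)/2}\le2$.

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{thm:main}, with the volume test,
\begin{equation}\label{eq:linear}
N\le\left\lceil\frac r\kappa\,(L+1-\log2)\right\rceil .
\end{equation}
Furthermore:
\begin{enumerate}
\item $N\le\lceil T\rceil$ if $r\ge8$ and $\Delta\ge2\delta$;
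\item $N\le\lceil 7T\rceil$ for all $r\ge2$ and $\Delta>\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
The box $C$ is an affine image of $(-1,1)^r$. Hence $c_0$ is its center and $\Vol(E_0)=\gamma2^{-r}\Vol(C)$. If $c_j$ is submitted, Ball's theorem and Theorem~\ref{thm:cut} give
\[
\gamma\delta^r\le\Vol(C_j)\le\frac{e^r}{\gamma}\Vol(E_j)<\left(\frac e2\right)^re^{-\kappa j}\gamma\Delta^r,
\]
which proves~\eqref{eq:linear}.

1) If $L\ge\log2$, then $L+1-\log2\le L/\log2$. It remains to note that $\ell_r\le\ell_8<0.1336<\kappa\log2$.

2) The convex set $C_1$ omits the center of the box, so it is disjoint from its reflection in that center. Thus $\Vol(C_1)\le\frac12\Vol(C)$. If $rL\le\log2$, this gives $\Vol(C_1)<\gamma\delta^r$ and $N\le1$. Otherwise $1-\log2<0.443\,rL$, and
\[
\frac r\kappa(L+1-\log2)\le\frac{(1+0.443\,r)\,\ell_r}{\kappa}\,T .
\]
The coefficient of $T$ decreases with $r$ and is below $6.8$ at $r=2$.
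\end{proof}

By Section~\ref{sec:example}, the factor $7$ in part 2 cannot be replaced by $1$. We have not determined every pair $(r,\Delta/\delta)$ outside the range of part 1 for which $\lceil T\rceil$ is a valid bound.

\begin{remark}
For general convex bodies, inequality~\eqref{eq:quoted} also fails in high dimension. Let
\[
K=\{(s,y)\in[-1,1]^r \mid \|y\|\le1+(1+s)\sqrt r/2\},
\]
with $s\in\reals$. This body lies between $B$ and the cube, so its MVE is $B$. By Hoeffding's inequality, $0.55\sqrt r<\|y\|<0.6\sqrt r$ on all but an exponentially small fraction of the cube. Therefore, $K$ contains almost all of the cube's slab $s\ge\frac12$, while the central cut $s>0$ removes an exponentially small fraction of $K$.
\end{remark}

\section{Related Work}

\paragraph{Learning Lyapunov Functions} The framework, and the idea of analyzing it as a cutting-plane method, are due to Ravanbakhsh and Sankaranarayanan~\cite{rs17,rs18}. The ellipsoid test and an $O(r)$ iteration bound for it appear in Ravanbakhsh's thesis~\cite{thesis}. The counting argument in Theorem~\ref{thm:main} is the standard one.

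\paragraph{Inscribed Ellipsoids} Tarasov, Khachiyan and Erlikh~\cite{tke} introduced the volume of the MVE as a measure of progress, and showed that a central cut reduces it by a constant factor. Khachiyan~\cite{kha} obtained the factor $0.844\ldots$, and Lattimore~\cite{lat} proves a variant by following his argument. As we recall them, the classical proofs derive two separate estimates from auxiliary ellipsoids in the convex hull of $E$ and $E'$, and then balance these estimates. Our proof applies the optimality condition once, to a single explicit matrix.

\paragraph{Sharp Constants} Zhou, Zou and Liu~\cite{zzl} settled Khachiyan's conjecture by proving that $\sqrt e/2$ is the best factor independent of the dimension. The statement of Theorem~\ref{thm:cut} is thus theirs. We know their paper only through the account in~\cite{zhou}, and have not compared its proof with ours. Zhou~\cite{zhou} found the exact factor $\frac12(r/(r-1))^{(r-1)/2}$ for each $r\ge2$. That proof builds a conic dual certificate from a Lorentz transformation of the contacts and a polar rotation. It estimates the resulting determinant by lifting and interpolation, and treats dimensions two and three separately. Our argument needs none of these steps, and does not give that finer constant.

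\paragraph{Classical Ingredients} Lemma~\ref{lem:opt}(a) is the perturbation step in the usual proof of John's theorem, and the quadratic used in part (b) is also standard~\cite{john,ball97}. Combining part (a) with the concavity of the logarithm amounts to the weighted Hadamard inequality familiar from Ball's work on volume ratios~\cite{ball91}. What we believe to be new is the choice of $M$, together with Lemma~\ref{lem:scalar}. This choice bounds $\log(w^tMw)$ at the contacts by a linear function of $w$.

\section{Conclusion And Future Work}

We have derived the termination of the MVE-based learner from one optimality condition and one scalar inequality. For fixed $\Delta/\delta$, the self-contained proof gives $O(r\log r)$ iterations under the original stopping rule, and Ball's theorem lowers this to $O(r)$. As in~\cite{rs17}, the ellipsoids are assumed to be computed exactly. It would be useful to adapt the argument to the approximate centers returned by numerical solvers.

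\end{document}
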